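\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[square,numbers,compress]{natbib}

\newcommand{\shape}[1]{\mbox{\it Shape}\left(#1\right)}
\newcommand{\nn}{{\mathbb N}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cala}{{\mathcal A}}
\newcommand{\calh}{{\mathcal H}}
\newcommand{\call}{{\mathcal L}}
\newcommand{\calt}{{\mathcal T}}
\newcommand{\calv}{{\mathcal V}}
\newcommand{\calw}{{\mathcal W}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{A Short Proof of the Shape-Graph Theorem\\ for Sparsely Coupled Linear Cocycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns stationary ergodic, log-integrable sequences of real matrices that split into $k$ components with prescribed disjoint supports. We assume that the only cycles of the associated shape graph are self-loops, with at most one at each nonzero vertex. When the loop components are invertible with log-integrable inverses, Rastegar \cite{rast} proved that the top Lyapunov exponent satisfies $\gamma_1\le\beta+\log k$, where $\beta$ is the largest exponent of a loop component, and he gave a lower bound under further conditions. We give a short proof that $\gamma_1=\beta$, which needs neither invertibility nor these further conditions. Both inequalities come from one elementary comparison. The only ergodic theory used is the Furstenberg--Kesten theorem on the existence of the exponents.
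\end{abstract}

\section{Introduction}

The top Lyapunov exponent measures the exponential growth of a product of random matrices; see \cite{fuks,viana}. It can seldom be computed, but a fixed pattern of zeros in the factors may reduce it to the exponents of simpler products. Rastegar \cite{rast} introduced \emph{shape graphs} to describe such reductions. Our aim is to give a simpler proof of his main theorem, in a form that replaces its bounds by an identity.

Throughout, $[k]:=\{1,\ldots,k\}$, $O_d$ is the $d\times d$ zero matrix, and $\|\cdot\|$ is the Euclidean operator norm. The choice of norm affects neither our hypotheses nor the exponents. We put $\log^+x:=\max(0,\log x)$, $\log 0:=-\infty$ and $\max\emptyset:=-\infty$. For a sequence $\cala=(A_n)_{n\in\nn}$ of real $d\times d$ matrices, let
\[
X_n:=A_n\cdots A_1 .
\]
The top Lyapunov exponent $\gamma_1(\cala)$ is defined by the following classical theorem of Furstenberg and Kesten (see also \cite{king}).

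\begin{proposition}\label{fk}
\cite{fuks}
If $\cala$ is stationary and ergodic and $\E\log^+\|A_1\|<\infty$, then there is a constant $\gamma_1(\cala)\in[-\infty,\infty)$ such that
\[
\gamma_1(\cala)=\lim_{n\to\infty}\frac1n\,\E\log\|X_n\|
=\lim_{n\to\infty}\frac1n\log\|X_n\|\qquad\mbox{\rm a.\,s.}
\]
\end{proposition}

The model for all reductions by zero patterns is the triangular case, where the exponent is read off the diagonal \cite{pinkus}. The block-triangular version is a lemma of Furstenberg and Kifer \cite[Lemma~3.6]{fifa}; see also \cite{hen,blockus} and \cite[Section~3.2]{aoun}. In \cite{rast}, each $A_n$ is a sum of $k$ components with disjoint supports, and a finite graph records the supports of their products. Theorem~4.4 there bounds $\gamma_1(\cala)$ in terms of the components that label the self-loops of this graph. Its upper bound is proved by estimating every monomial in the expansion of $X_n$, almost surely and uniformly, and then counting the monomials. This takes a Borel--Cantelli argument and tempered growth estimates drawn from Oseledets' theorem. The lower bound has a separate proof, based on orthogonality and positivity.

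We work instead with expectations, on time windows of a fixed length, so that no estimate has to hold uniformly in the starting time. Three earlier ideas enter. The observation that a walk in the shape graph changes vertex a bounded number of times is taken from the proof of \cite[Lemma~4.8]{rast}, whose approach is partly inspired by \cite{pinkus}. Fixing a window and passing to a limit under the expectation is the standard way to prove upper semicontinuity of $\gamma_1$; see, for example, \cite{arbo,viana}. Finally, the weight in our inequality \eqref{key} is a scalar substitute for the familiar diagonal conjugation that shrinks the off-diagonal part of a triangular matrix \cite[Lemma~5.6.10]{horn}. We regard the combination of the last two ideas, for triangular products, as folklore. The possibility of removing the term $\log k$ by a finer count is also raised, though not pursued, in \cite[Remark~4.7]{rast}.

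Section~\ref{shape} recalls the definitions and states Theorem~\ref{main}: for a stationary ergodic, log-integrable sequence, the two graph conditions of \cite{rast} imply that $\gamma_1(\cala)$ equals the largest loop exponent. Section~\ref{practice} deduces Rastegar's theorem and the Furstenberg--Kifer formula from it. The whole proof is in Section~\ref{proof}, and Section~\ref{discussion} comments on the hypotheses.

\section{Shape graphs}
\label{shape}

We follow the terminology of \cite[Section~4]{rast}. The \emph{shape} of a matrix $A$ is the zero--one matrix $\shape{A}$ obtained by replacing each nonzero entry by $1$. A \emph{shape set of order $d$} is a family $\call=\{L_1,\ldots,L_k\}$ of nonzero $d\times d$ zero--one matrices with pairwise disjoint supports. Its \emph{shape graph} has the finite vertex set
\[
\calv:=\bigl\{\shape{L_{i_n}\cdots L_{i_1}}:\ n\in\nn,\ i_1,\ldots,i_n\in[k]\bigr\}
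\]
and, for each $v\in\calv$ and $s\in[k]$, an edge with label $s$ from $v$ to $\calt(v,L_s):=\shape{L_sv}$. As in \cite[Section~4.1]{rast}, self-loops are counted by their labels. Let $\calh$ be the set of nonzero vertices that carry a self-loop. For $\calw\subset\calh$, let $\call_\calw\subset[k]$ be the set of labels of the self-loops at the vertices of $\calw$.

We consider sequences of the form
\begin{equation}\label{dec}
A_n=\sum_{s=1}^kA_{n,s},\qquad\mbox{where } A_{n,s}(i,j)=0 \mbox{ whenever } L_s(i,j)=0,
\end{equation}
and we write $X_{n,s}:=A_{n,s}\cdots A_{1,s}$.

\begin{example}\label{ex1}
For upper triangular $2\times2$ matrices, take the matrix units $L_1=E_{11}$, $L_2=E_{22}$ and $L_3=E_{12}$. Then $\calv=\{E_{11},E_{22},E_{12},O_2\}$, and the edges that do not end at $O_2$ are
\[
E_{11}\xrightarrow{\,1\,}E_{11},\qquad
E_{22}\xrightarrow{\,2\,}E_{22},\qquad
E_{22}\xrightarrow{\,3\,}E_{12},\qquad
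E_{12}\xrightarrow{\,1\,}E_{12}.
\]
Thus $\call_\calh=\{1,2\}$. Both loop components $A_{n,1}$ and $A_{n,2}$ are singular, which the next theorem allows.
\end{example}

\begin{theorem}\label{main}
Let $\call$ be a shape set of order $d$ with $k$ elements. Assume that its shape graph has no directed cycles other than self-loops, and has at most one self-loop at each nonzero vertex. Let $\cala=(A_n)_{n\in\nn}$ be a stationary ergodic sequence of the form \eqref{dec}, with $\E\log^+\|A_{1,s}\|<\infty$ for all $s\in[k]$. Put
\[
\beta_s:=\lim_{n\to\infty}\frac1n\log\|X_{n,s}\|\quad\mbox{\rm a.\,s.},
\qquad
\beta:=\max_{s\in\call_\calh}\beta_s .
\]
Then:
\begin{itemize}
\item[(a)] $\gamma_1(\cala)\le\beta$;
\item[(b)] $\beta_s\le\gamma_1(\cala)$ for every $s\in\call_\calh$.
\end{itemize}
In other words, $\gamma_1(\cala)=\beta$.
\end{theorem}

Since the supports are disjoint, each $A_{n,s}$ is a fixed function of $A_n$. Hence $(A_{n,1},\ldots,A_{n,k})_{n\in\nn}$ is stationary and ergodic, and all the exponents above exist by Proposition~\ref{fk}.

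\subsection{Theorem~\ref{main} in practice}
\label{practice}

We first check that the theorem contains every assertion of \cite[Theorem~4.4]{rast}.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{main}:
\begin{itemize}
\item[(a)] $\gamma_1(\cala)\le\beta+\log k$. If $O_d\in\calv$, then also $\gamma_1(\cala)\le\beta+\log k_*$, where
\[
k_*:=\max_{v\in\calv\setminus\{O_d\}}\#\{s\in[k]:\calt(v,L_s)\ne O_d\}.
\]
\item[(b)] $\max_{s\in\call_\calw}\beta_s\le\gamma_1(\cala)$ for every $\calw\subset\calh$.
\end{itemize}
\end{corollary}

\begin{proof}
If $\calh\neq\emptyset$, then $k\ge k_*\ge1$. Otherwise $\gamma_1(\cala)=\beta=-\infty$. This gives (a), and (b) holds because $\call_\calw\subset\call_\calh$.
\end{proof}

In \cite{rast} it is assumed in addition that, for $s\in\call_\calh$, the matrix $A_{1,s}$ is almost surely invertible with $\E\log^+\|A_{1,s}^{-1}\|<\infty$. Part (b) is stated there for the set $\calw$ of vertices of $\calh$ that cannot be reached from another vertex of $\calh$, under three more conditions: the components are entrywise nonnegative; each $w\in\calw$, with loop label $s$, equals $\shape{L_s^n}$ for large $n$; and the support of each $w\in\calw$ is disjoint from that of every other vertex. None of these assumptions is needed.

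The Furstenberg--Kifer formula, which our proof does not use, is also a special case.

\begin{example}[Block-triangular matrices]\label{ex2}
Let $\cala$ be stationary, ergodic and block upper triangular, with $p\ge2$ diagonal blocks of fixed sizes and $\E\log^+\|A_1\|<\infty$. Let $L_1$ have ones exactly in the diagonal blocks. For $r\in[p]$, let $U_r$ have ones exactly in the blocks $(a,b)$ with $b-a\ge r$, and take $L_2:=U_1$. The label $1$ fixes every vertex, and the label $2$ acts by
\[
L_1\to U_1\to U_2\to\cdots\to U_p=O_d .
\]
Theorem~\ref{main} gives $\gamma_1(\cala)=\beta_1$, which is the largest of the top exponents of the diagonal blocks.
\end{example}

\subsection{Proof of Theorem~\ref{main}}
\label{proof}

We cut time into windows of length $\ell$. A nonzero monomial follows a self-loop throughout all but boundedly many windows. As a result, the other terms in each window can be scaled down at a cost that is only polynomial.

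Fix $\ell\in\nn$ and set $m:=|\calv|$. For $j\in\nn$, a word $w=(s_1,\ldots,s_\ell)\in[k]^\ell$ and a set $F\subset[k]^\ell$, put
\[
M_j(w):=A_{j\ell,s_\ell}\cdots A_{(j-1)\ell+1,s_1},
\qquad
M_j(F):=\sum_{w\in F}M_j(w).
\]
Call $w$ a \emph{loop word} if $w=(s,\ldots,s)$ for some $s\in\call_\calh$. Integrability of $\log^+\|\cdot\|$ is preserved by finite sums and products, so every expectation below is well defined in $[-\infty,\infty)$.

\begin{lemma}[Few non-loop words]\label{few}
If $M_n(w_n)\cdots M_1(w_1)\ne O_d$, then all but at most $m$ of $w_1,\ldots,w_n$ are loop words.
\end{lemma}

\begin{proof}
Let $(i_1,\ldots,i_{n\ell})$ be the concatenation of $w_1,\ldots,w_n$, and let $v_t:=\shape{L_{i_t}\cdots L_{i_1}}$. The matrix $A_{t,i_t}\cdots A_{1,i_1}$ is nonzero and vanishes wherever $v_t$ does, so $v_t\ne O_d$. Since the $L_s$ are nonnegative, $v_t=\calt(v_{t-1},L_{i_t})$ for $t\ge2$. This walk cannot return to a vertex that it has left, so it changes vertex at most $m-1$ times.

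If $j\ge2$ and $v_{(j-1)\ell}=\cdots=v_{j\ell}$, then every letter of $w_j$ is the label of the unique self-loop at this vertex, and $w_j$ is a loop word. This leaves only $w_1$ and at most $m-1$ other words.
\end{proof}

\begin{lemma}[Comparison]\label{comp}
If $F,G\subset[k]^\ell$ contain the same loop words, then
\[
\limsup_{n\to\infty}\frac1n\,\E\log\|M_n(F)\cdots M_1(F)\|\le\E\log\|M_1(G)\| .
\]
\end{lemma}

\begin{proof}
Write $M_j(F)=P_j+R_j$, where $P_j:=M_j(G)$ and $R_j:=M_j(F\setminus G)-M_j(G\setminus F)$. No loop word occurs in $R_j$. Expand $(P_n+R_n)\cdots(P_1+R_1)$, and index each term by the set $S\subset[n]$ of those $j$ for which $R_j$ is chosen. By Lemma~\ref{few}, the terms with $|S|>m$ vanish. For the others, $1\le n^{m-|S|}$. Therefore
\begin{equation}\label{key}
\begin{split}
\|M_n(F)\cdots M_1(F)\|
&\le\sum_{S\subset[n]}n^{m-|S|}\prod_{j\in S}\|R_j\|\prod_{j\notin S}\|P_j\|\\
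&=n^m\prod_{j=1}^n\Bigl(\|P_j\|+\frac{\|R_j\|}{n}\Bigr).
\end{split}
\end{equation}
The pairs $(P_j,R_j)$ are identically distributed, so
\[
\frac1n\,\E\log\|M_n(F)\cdots M_1(F)\|
\le\frac{m\log n}{n}+\E\log\Bigl(\|P_1\|+\frac{\|R_1\|}{n}\Bigr).
\]
As $n\to\infty$, the right-hand side tends to $\E\log\|P_1\|$ by monotone convergence.
\end{proof}

\begin{proof}[Proof of (a)]
Take $F=[k]^\ell$, and let $G$ be the set of loop words. Then $M_n(F)\cdots M_1(F)=X_{n\ell}$ and $M_1(G)=\sum_{s\in\call_\calh}X_{\ell,s}$. By Proposition~\ref{fk} and Lemma~\ref{comp},
\[
\ell\,\gamma_1(\cala)\le\E\log\Bigl\|\sum_{s\in\call_\calh}X_{\ell,s}\Bigr\|
\le\log k+\E\max_{s\in\call_\calh}\log\|X_{\ell,s}\| .
\]
If $\call_\calh=\emptyset$, this says that $\gamma_1(\cala)=-\infty$. Otherwise, divide by $\ell$ and let $\ell\to\infty$. Almost surely $\frac1\ell\max_{s\in\call_\calh}\log\|X_{\ell,s}\|\to\beta$. The expectations have the same limit, by Proposition~\ref{fk} for the direct sums $\bigoplus_{s\in\call_\calh}A_{n,s}$. Hence $\gamma_1(\cala)\le\beta$.
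\end{proof}

\begin{proof}[Proof of (b)]
Let $s\in\call_\calh$ and $\ell\ge2$. Take $F=\{(s,\ldots,s)\}$, and let $G$ be the set of words whose last letter is $s$. The only loop word in either set is $(s,\ldots,s)$. Now $M_n(F)\cdots M_1(F)=X_{n\ell,s}$ and $M_1(G)=A_{\ell,s}X_{\ell-1}$. By Proposition~\ref{fk} and Lemma~\ref{comp},
\[
\ell\,\beta_s\le\E\log\|A_{\ell,s}X_{\ell-1}\|\le\E\log^+\|A_{1,s}\|+\E\log\|X_{\ell-1}\| .
\]
Dividing by $\ell$ and letting $\ell\to\infty$ gives $\beta_s\le\gamma_1(\cala)$.
\end{proof}

\section{Discussion and outlook}
\label{discussion}

We end with three comments on the scope of the argument.

\paragraph{The entropy term.}
In \cite{rast}, the summand $\log k$ is interpreted as the entropy of the monomials in $X_n$. It also appears in our proof of (a), but only once per window, and so it disappears as the windows grow. Under the hypotheses of Theorem~\ref{main}, the components with labels outside $\call_\calh$ have no effect on the top exponent.

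\paragraph{Overlapping supports.}
Section~5 of \cite{rast} asks how far the disjointness of the supports can be relaxed. We used it only to see that $(A_{n,1},\ldots,A_{n,k})_{n\in\nn}$ is stationary and ergodic. If this is assumed directly, then Theorem~\ref{main} and its proof hold for overlapping patterns $L_1,\ldots,L_k$, under the same graph and integrability conditions and with no restriction on signs.

\paragraph{Beyond the two graph conditions.}
Neither condition can be dropped from Theorem~\ref{main}. Let every $A_n$ be the all-ones matrix $J$, and take $L_1=I$ and $L_2=J-I$, so that $\gamma_1(\cala)=\log d$. For $d=2$, each of the vertices $I$ and $J-I$ has a single self-loop, labelled $1$, but together they form a cycle; here $\beta=0<\log2$. For $d=3$, the vertices are $I$, $J-I$ and $J$, and all cycles are self-loops, but $J$ carries two of them; here $\beta=\log2<\log3$. A formula for more general shape graphs would thus have to involve products that mix different labels.

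\end{document}
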